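# The Exact Sequential Algorithm ADDCLUS Can Stall at a Share of polylog(m)/m on Noiseless Sums of m Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm ADDCLUS of Hansen, Jaumard and Meyer repeatedly subtracts from a similarity matrix the best weighted cluster that leaves a nonnegative residual. If the matrix is exactly a sum of $m$ positively weighted clusters on $n$ objects, the first iteration explains at least $1/m$ of the sum of squares. We show that quadratically many further iterations may add almost nothing to this guarantee. For an absolute constant $C$, all large $m$ and all $n\ge R=\exp((\log m)^C)$, there is such a matrix of which $(n/R)^2$ iterations explain at most $(\log m)^C/m$. A second example does the same for the variance, with a share exponentially small in $\sqrt m$. A third shows that the constant $1/2$ in the bound of $n(n-1)/2$ iterations is approached by hierarchies whose number of clusters does not depend on $n$.

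**Keywords:** additive clustering, greedy algorithm, worst-case analysis, forbidden intersections.

## 1 Introduction

In the additive clustering model of Shepard and Arabie [15] and Mirkin [14], the similarity of two objects is the total weight of the clusters they share. Without an additive constant, the model reads

$$s_{ij}=\sum_{\ell=1}^m w_\ell\, p^\ell_i p^\ell_j\quad(i\ne j),\qquad w_\ell\ge 0,\quad p^\ell\in\{0,1\}^n. \tag{1}$$

We call a non-null matrix of this form an *$m$-cluster matrix*. Diagonal entries are ignored throughout.

Mirkin fits the model one cluster at a time. Hansen, Jaumard and Meyer [6] solve each step exactly, and in their algorithm ADDCLUS they also keep the residual nonnegative. They prove that each iteration multiplies the residual sum of squares by at most $1-2/(n(n-1))$, and that the residual vanishes within $n(n-1)/2$ iterations. On their random 8-cluster matrices, the algorithm always explained more than 83% of the sum of squares. They attribute the shortfall to its greedy character. This raises the question of how large the shortfall on noiseless data can be, and whether extra iterations repair it.

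We know of no earlier answer in terms of $m$. On 0-1 matrices, ADDCLUS is a greedy clique decomposition, and so uses at most $n^2/4$ cliques by a theorem of McGuinness [13]. The sharp rates of Klusowski and Siegel [11] for matching pursuit concern general dictionaries and unconstrained residuals. Gillis and Glineur [5] use the same sign constraint with real rank-one factors. The closest results show that subtracting a constant can destroy a short nonnegative decomposition: see Braun, Fiorini, Pokutta and Steurer [1], and Hrubeš [7], who relates such shifts to circuit size. We need more than this. The algorithm must choose the subtraction itself, the constant must be nearly $m$ times smaller than the mean entry, and the remainder must resist even a very coarse approximation.

In this paper, we determine the worst case up to a power of $\log m$. For large $m$ and $n\ge R=\exp((\log m)^C)$, the least share of the sum of squares explained after $K$ iterations lies between

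$$\frac1m\qquad\text{and}\qquad\frac{(\log m)^C}{m}$$

for every $K$ from $1$ to $(n/R)^2$. The constants are large, and the result concerns ADDCLUS only, not the three other algorithms of [6].

Three known ideas enter the construction. From Kahn and Kalai [8] we take the use of a square to turn a prescribed intersection size into the smallest entry of a matrix. We find nearly antipodal pairs by concentration of measure, as in Feige, Langberg and Schechtman [3]. Finally, we adapt the density increment method of Frankl and Rödl [4].

Section 2 recalls the algorithm and proves the lower bound. Section 3 gives a condition under which the algorithm stalls. Sections 4 and 5 construct matrices that satisfy it. The theorems are stated and proved in Section 6, and a combinatorial tool is proved in the Appendix.

## 2 The algorithm

For a symmetric matrix $A$ with off-diagonal mean $\bar a$, let

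$$\Phi(A)=\sum_{i\ne j}a_{ij}^2,\qquad V(A)=\sum_{i\ne j}(a_{ij}-\bar a)^2 .$$

ADDCLUS starts from a nonnegative matrix $S^0=S$. Given the residual $A=S^K$, it chooses a cluster $X$ of at least two objects and a weight $w$, with $0\le w\le a_{ij}$ for all distinct $i,j\in X$, so as to maximize the *gain*

$$\sum_{i,j\in X,\ i\ne j} w\,(2a_{ij}-w). \tag{2}$$

It then subtracts $w$ from these entries to obtain $S^{K+1}$. The gain equals $\Phi(S^K)-\Phi(S^{K+1})$. For fixed $X$, the unique best weight is the smallest entry within $X$. Our results hold however ties between clusters are broken.

The two measures of fit used in [6], written as fractions, are

$$\mathrm{s2af}_K=1-\frac{\Phi(S^K)}{\Phi(S)},\qquad \mathrm{vaf}_K=1-\frac{V(S^K)}{V(S)} .$$

**Proposition 1** *For every $m$-cluster matrix and every $K\ge1$, we have $\mathrm{s2af}_K\ge 1/m$.*

**Proof:**
Each term of (1) is feasible at the first iteration. By (2), its gain is at least $w_\ell\sum_{i\ne j}s_{ij}p_i^\ell p_j^\ell$. These $m$ numbers add up to $\Phi(S)$, so the first gain is at least $\Phi(S)/m$. Later gains are nonnegative. ■

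## 3 A condition for stalling

Suppose that the $n=t\nu$ objects are divided into $t$ *types* of $\nu$ objects each, and that $s_{ij}$ depends only on the types of $i$ and $j$. A large cluster that meets few types uses many pairs of objects of equal type. These pairs have little total similarity, which limits what all such clusters can explain together.

**Proposition 2** *Let the entries of $S$ lie in $[a,M]$, with $a>0$, and have mean $\bar s$. Let $0<\gamma\le 1/4$ satisfy $\gamma M^2\le a\bar s$. Assume that every set of more than $\gamma t$ types contains two distinct types whose similarity is $a$. Then, for $1\le K\le\nu^2$,*

$$\mathrm{s2af}_K\le \frac{14a}{\bar s}\qquad\text{and}\qquad V(S)-V(S^K)\le 6\gamma M^2n^2 .$$

**Proof:**
Consider the first iteration. Among clusters whose smallest entry is $a$, the set of all objects has strictly the greatest gain, since all terms of (2) are positive. This gain $\Delta$ satisfies

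$$\tfrac12\gamma M^2n^2\le a\bar s\,n(n-1)\le\Delta\le 2a\bar s\,n(n-1). \tag{3}$$

A cluster with no entry $a$ has at most $\gamma n$ objects, so its gain is at most $\gamma^2n^2M^2<\Delta$. Hence $s^1_{ij}=s_{ij}-a$ for all $i\neq j$.

Every later cluster of positive weight therefore meets at most $\omega=\gamma t$ types. Suppose it has $c$ objects, of which $c_x$ are of type $x$. The Cauchy–Schwarz inequality gives $c^2\le\omega\sum_x c_x(c_x-1)+\omega c$. Since $\omega c\le(c^2+\omega^2)/2$,

$$c^2\le 2\omega\sum_x c_x(c_x-1)+\omega^2. \tag{4}$$

Let $Y=S^1-S^K$. Its entries, and the weights of the clusters, lie in $[0,M]$. Multiplying (4) by the weight and summing over iterations $2,\dots,K$, we obtain

$$\sum_{i\ne j}y_{ij}\le 2\omega\sum_{\substack{i\ne j\\ \text{same type}}}y_{ij}+KM\omega^2\le 2\omega t\nu^2M+\nu^2M\omega^2\le 3\gamma Mn^2 .$$

Consequently

$$\Phi(S^1)-\Phi(S^K)\le 2M\sum_{i\ne j}y_{ij}\le 6\gamma M^2n^2\le 12a\bar s\,n(n-1).$$

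Adding (3) and dividing by $\Phi(S)\ge\bar s^2n(n-1)$ gives the first inequality. For the second, $V(S^1)=V(S)$ and

$$V(S^1)-V(S^K)=2\sum_{i\ne j}(s_{ij}-\bar s)y_{ij}-V(Y)\le 2M\sum_{i\ne j}y_{ij}\le 6\gamma M^2n^2 .$$

■

Optimality was used only at the first iteration. Once that iteration is made, no choice of the next $\nu^2-1$ clusters and nonnegative weights can beat these bounds while keeping the residual nonnegative.

## 4 Matrices built from agreements

### 4.1 Squares

A *test* is a map $h$ from the types to $\mathbb Z_3$. Its matrix $E_h$ has entry $1$ when $h$ takes the same value on both objects, and entry $0$ otherwise. Thus $E_h$ is a sum of at most three clusters. From now on, products of matrices and additions of constants are entrywise.

**Proposition 3** *Let $U=E_{h_1}+\dots+E_{h_q}$, with repetitions allowed, and let $0\le\theta\le q/3$. Then $(U-\theta)^2+q^2$ is a $10q^2$-cluster matrix.*

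**Proof:**
Put $D_h=E_h-1/3$. Then

$$D_hD_{h'}=\tfrac13\,(D_{h+h'}+D_{h-h'}).$$

Indeed, both sides equal $4/9$, $-2/9$ or $1/9$ according as the objects agree on both, one or neither of $h$ and $h'$. With $\eta=q/3-\theta\in[0,q/3]$, it follows that

$$(U-\theta)^2=\frac13\sum_{k,l}(D_{h_k+h_l}+D_{h_k-h_l})+2\eta\sum_kD_{h_k}+\eta^2 .$$

Replacing each $D$ by the corresponding $E$ adds the constant $2q^2/9+2\eta q/3\le q^2$. So $(U-\theta)^2+q^2$ is a nonnegative combination of $2q^2+q$ test matrices and of the cluster of all objects. This makes at most $6q^2+3q+1\le10q^2$ clusters. ■

### 4.2 Prescribed numbers of agreements

The *density* of a subset of a finite set is its relative size. The following statement is of Frankl–Rödl type; see [2, 4, 9, 10] for related results. We need the block length to be polynomial in the number of blocks, so a proof is given in the Appendix.

**Proposition 4** *Let $b,T$ be positive integers and $Q=130bT$. Let $F,G\subseteq(\mathbb Z_3^Q)^b$ have densities whose product is at least $e^{-T/4}$. For any $T_1,\dots,T_b\in\{T,T+1\}$, there are $\xi\in F$ and $\zeta\in G$ that agree in exactly $T_j$ coordinates of block $j$, for every $j$.*

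## 5 The main construction

Let $m$ be sufficiently large. Logarithms are natural, and all implied constants are absolute. Put

$$L=\lceil\log m\rceil,\qquad N=L^5,\qquad J=L^3,\qquad m_0=\lceil m/2\rceil,\qquad \delta=e^{-2L}.$$

We first construct $m_0$ large clusters such that every set of density at least $\delta$ contains a pair sharing at most $J$ of them. Proposition 2 requires such a pair to have exactly the minimum similarity. We achieve this with $L^{O(1)}$ more clusters.

### 5.1 The large clusters

Identify the elements of the field $\mathbb F_{2^N}$ with strings of $N$ bits, and hence both with the integers $0,\dots,2^N-1$ and with the vectors of $\{-1,1\}^N$. Given a polynomial $P$ over this field, define

$$H_k=\{x\in\{-1,1\}^N:\ \langle P(k),x\rangle\ge\sqrt N\},\qquad k=1,\dots,m_0,$$

where the inner product is the real one. By the central limit theorem, each $H_k$ has density at least $1/8$. Let $\kappa(x,y)$ be the number of indices $k$ with $x,y\in H_k$.

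**Proposition 5** *There is a polynomial $P$ of degree at most $J$ for which every $F\subseteq\{-1,1\}^N$ of density at least $\delta$ contains distinct $x,y$ with $\kappa(x,y)\le J$.*

**Proof:**
Choose $P$ uniformly at random, so that any $J+1$ of its values are independent and uniform. Let $z\in\{-1,0,1\}^N$ have at most $2L^3$ nonzero coordinates. Hoeffding's inequality gives

$$\Pr\big(\langle P(k),z\rangle\ge\sqrt N\big)\le e^{-N/(4L^3)}\le e^{-2L}.$$

The probability that some such $z$ satisfies this inequality for $J+1$ indices $k$ is at most

$$(2N+1)^{2L^3}\,m^{J+1}e^{-2L(J+1)}\le\exp\big(2L^3\log(2L^5+1)-L^4\big)<1 .$$

Fix a $P$ for which this does not happen. Taking $z=(x+y)/2$ shows that $\kappa(x,y)\le J$ whenever $x$ and $y$ agree in at most $2L^3$ coordinates.

It remains to find such a pair in $F$. Let $f(x)$ be the Hamming distance from $x$ to $-F$, and let $\bar f$ be its mean over the cube. By the bounded differences inequality [12], for $u\ge0$ each of the sets $\{f\le\bar f-u\}$ and $\{f\ge\bar f+u\}$ has density at most $e^{-2u^2/N}$. This is less than $\delta$ when $u>L^3$. Since $f$ vanishes on $-F$, we get $\bar f\le L^3$, and then $f(x)\le2L^3$ for some $x\in F$. So $x$ agrees with some $y\in F$ in at most $2L^3<N$ coordinates. ■

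### 5.2 A circuit that checks common clusters

For $i,j\le N$ and $\sigma=\pm1$, let $h_{ij\sigma}(x)$ be $1$ if $x_i=1$ and $x_j=\sigma$, and $0$ otherwise. Call the $2N^2$ numbers $E_{h_{ij\sigma}}(x,y)$ the *test bits* of $(x,y)$.

The bits with $i=j$ and $\sigma=1$ show where $x$ and $y$ differ. If they differ at $j$, exactly one of them has $j$-th coordinate $\sigma$. That vector has $i$-th coordinate $1$ if and only if $E_{h_{ij\sigma}}(x,y)=0$. Hence the test bits determine the unordered pair $\{x,y\}$ whenever $x\ne y$.

Consider the following procedure. Its input consists of the test bits and of a *list* $k_1,\dots,k_J$ of $N$-bit integers. It has $J$ output bits. Output $l$ is $0$ if

- $x\ne y$,
- $1\le k_l\le m_0$ and $k_l$ does not occur earlier in the list, and
- $x,y\in H_{k_l}$,

and it is $1$ otherwise. For every list,

$$\kappa(x,y)+\text{(sum of the outputs)}\ge J. \tag{5}$$

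If $x\ne y$ and $\kappa(x,y)\le J$, equality holds for the list of all common indices, padded with zeros.

Given $P$ and a defining polynomial of the field, the procedure runs in time polynomial in $N$ and $J$. It is therefore computed by a Boolean circuit with $L^{O(1)}$ two-input NAND gates, in which every output is a gate.

### 5.3 The similarity matrix

Introduce one variable for each bit of the list. For each gate $g$, introduce two variables $v_g$ and $v_{g'}$. Number all these variables $v_1,\dots,v_b$, where $b=L^{O(1)}$. Let $\alpha_g,\beta_g$ be the inputs of gate $g$; each is a variable or a test bit. For values in $\{0,1\}$, the equation

$$\alpha_g+\beta_g+2v_g+v_{g'}=3$$

has a solution $v_{g'}\in\{0,1\}$ if and only if $v_g=\mathrm{NAND}(\alpha_g,\beta_g)$. For integer values of the variables, define

$$B=\sum_{g\text{ output}}v_g^2+J\left[\sum_{j=1}^bv_j(v_j-1)+\sum_g(\alpha_g+\beta_g+2v_g+v_{g'}-3)^2\right]. \tag{6}$$

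All terms are nonnegative integers. If the bracket is nonzero, then $B\ge J$. If it is zero, the variables describe a correct computation and (5) applies. In both cases,

$$\kappa(x,y)+B\ge J. \tag{7}$$

If $x\ne y$ and $\kappa(x,y)\le J$, some $v\in\{0,1\}^b$ gives equality in (7).

Now let $T=16L$ and $Q=130bT$. The types are the pairs

$$(x,\xi)\in\{-1,1\}^N\times(\mathbb Z_3^Q)^b .$$

Their number is $t=\exp(L^{O(1)})$. For two types $(x,\xi)$ and $(y,\zeta)$, let $U_j$ be the number of agreements of $\xi$ and $\zeta$ in block $j$. Substituting $v_j=U_j-T$ in (6) turns $B$ into a symmetric matrix indexed by the types.

**Proposition 6** *There is a constant $c_0$, with $0\le c_0\le L^{O(1)}$, such that for any number $\nu\ge1$ of objects per type, $S=\kappa+B+c_0$ is an $m$-cluster matrix with $\bar s\ge m/256$. It satisfies the assumptions of Proposition 2 with $a=J+c_0$, $M=m$ and $\gamma=2\delta$.*

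**Proof:**
Each $U_j$ is a sum of $Q$ test matrices. The terms of (6) take the following forms:

- $v_g^2=(U_g-T)^2$;
- $v_j(v_j-1)=(U_j-T-\tfrac12)^2-\tfrac14$;
- a gate term is $(U-\theta)^2$, where $U$ is a sum of between $3Q$ and $5Q$ test matrices and $0\le\theta\le5T+3\le Q$.

Proposition 3 applies to each of these squares. There are $L^{O(1)}$ of them, with coefficients at most $J$. Hence, for some $c_0\le L^{O(1)}$, the matrix $B+c_0$ is a sum of $L^{O(1)}$ weighted clusters and has entries at most $L^{O(1)}$.

The matrix $\kappa$ is a sum of $m_0$ clusters of weight $1$. For large $m$, therefore, $S$ has at most $m$ clusters and its entries are at most $m$. By (7), they are at least $a$. Each cluster of $\kappa$ has at least $n/8\ge2$ objects, and so at least $n^2/128$ ordered pairs. Thus $\bar s\ge m/256$, and $\gamma M^2\le2\le a\bar s$.

Finally, take a set of types of density greater than $2\delta$. For each $x$, let $F_x$ be the set of $\xi$ such that $(x,\xi)$ belongs to it. The vectors $x$ for which $F_x$ has density at least $\delta$ form a set of density at least $\delta$. By Proposition 5, two distinct such vectors $x,y$ satisfy $\kappa(x,y)\le J$. Choose $v\in\{0,1\}^b$ giving equality in (7). Since $\delta^2=e^{-T/4}$, Proposition 4 provides $\xi\in F_x$ and $\zeta\in F_y$ with $U_j=T+v_j$ for all $j$. The types $(x,\xi)$ and $(y,\zeta)$ have similarity $a$. ■

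## 6 Worst-case behavior

### 6.1 Sum of squares accounted for

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $m$ be sufficiently large, $R=\exp((\log m)^C)$ and $n\ge R$. Then there is an $m$-cluster matrix on $n$ objects on which ADDCLUS gives*

$$\frac1m\le\mathrm{s2af}_K\le\frac{(\log m)^C}{m}\qquad\text{for all }1\le K\le (n/R)^2 .$$

*The lower bound holds for every $m$-cluster matrix.*

**Proof:**
The lower bound is Proposition 1. In the construction of Section 5, choose $C$ so that $2t\le R$ and $14\cdot256\,a\le(\log m)^C$. Take $\nu=\lfloor n/t\rfloor\ge n/R$ objects per type. Put the remaining $n-t\nu$ objects in no cluster. They belong to no feasible cluster of positive weight, so they affect neither the run nor $\Phi$. Propositions 2 and 6 now give the result. ■

In particular, when $n\ge R\sqrt m$, the worst-case ratio between the best fit with $m$ clusters and the fit after $m$ iterations is $m$, up to a power of $\log m$, on noiseless data. For a fixed large $m$, allowing $o(n^2)$ iterations does not change this. The order $n^2$ cannot be increased, since the rate proved in [6] gives $\mathrm{s2af}_K\ge1-e^{-2K/n^2}$.

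### 6.2 Variance accounted for

For the variance, not even a guarantee polynomial in $1/m$ holds.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $m$ there is an integer $t\le e^{\sqrt m/2}$ such that, for every positive multiple $n$ of $t$, some $m$-cluster matrix on $n$ objects gives*

$$\mathrm{vaf}_K\le e^{-c\sqrt m}\qquad\text{for all }1\le K\le (n/t)^2 .$$

**Proof:**
Let $T=\lfloor\sqrt{m/10}/130\rfloor$ and $Q=130T$. The types are the $t=3^Q\le e^{\sqrt m/2}$ words of $\mathbb Z_3^Q$. Let $U$ count the agreements of two words, and put

$$S=(U-T)^2+Q^2 .$$

This is an $m$-cluster matrix by Proposition 3. By Proposition 4 with $b=1$ and $F=G$, the assumptions of Proposition 2 hold with $a=Q^2$, $M=2Q^2$ and $\gamma=e^{-T/8}$.

The entries of $S$ are integers, so at most two values of $U$ give $|s_{ij}-\bar s|<1/2$. Over all $n^2$ pairs of objects, $U$ has the binomial distribution with parameters $Q$ and $1/3$. For large $Q$, these two values account for at most $n^2/4$ pairs, and so does the diagonal. Hence $V(S)\ge n^2/8$. Proposition 2 gives $\mathrm{vaf}_K\le192\,Q^4e^{-T/8}\le e^{-c\sqrt m}$. ■

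### 6.3 Number of iterations

**Theorem 3** *Let $t,\nu\ge2$ be integers and $n=t\nu$. There is a $(2t-1)$-cluster matrix, any two of whose clusters are nested or disjoint, on which ADDCLUS reaches the null matrix after exactly $t+(1-1/t)\,n^2/2$ iterations.*

**Proof:**
Divide the objects into sets $X_1,\dots,X_t$ of size $\nu$. Let $\lambda=t^2$ and $M=n^2\lambda^{t-1}$. The similarity is $\lambda^k$ between $X_k$ and $X_l$ for $k<l$, and is $M$ within each $X_k$. This matrix is a positive combination of the $t-1$ clusters $X_k\cup\dots\cup X_t$ with $k<t$, and of the $t$ clusters $X_k$.

A cluster meeting two of the sets has gain at most $2\lambda^{t-1}Mn(n-1)<2M^2$. An untouched $X_k$ has gain $\nu(\nu-1)M^2\ge2M^2$, which exceeds that of its proper subsets. So the first $t$ iterations remove the sets $X_k$, each with weight $M$.

Suppose that at some later stage every entry between different sets is either unchanged or zero, and that the largest is $\lambda^k$. The pairs of value $\lambda^k$ form a bipartite graph. A cluster of positive weight with at least three objects therefore has weight at most $\lambda^{k-1}$. It also has at most $t$ objects, so its gain is at most $2\lambda^{2k-1}t(t-1)<2\lambda^{2k}$. The algorithm thus removes a single pair of value $\lambda^k$. By induction, the $\binom t2\nu^2=(1-1/t)n^2/2$ remaining pairs are removed one at a time. ■

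We do not know whether the factor $(\log m)^C$ in Theorem 1 can be replaced by a constant.

## Appendix

## I Proof of Proposition 4

Following the method of [4], we delete one coordinate at a time while controlling the product of the two densities.

### I.1 Deleting one coordinate

Let $F,G$ be nonempty sets of words of the same positive length over $\mathbb Z_3$. Write $F_\alpha=\{\xi:(\alpha,\xi)\in F\}$, and define $G_\alpha$ likewise. With $\{\alpha,\beta,\beta'\}=\mathbb Z_3$, a *move* replaces $(F,G)$ by one of the following pairs, or by the analogous pair with the roles of $F$ and $G$ exchanged.

| Move | New pair | Each new pair of words extends to a pair in $F\times G$ that |
|---|---|---|
| disagreeing | $(F_\alpha,\ G_\beta\cup G_{\beta'})$ | differs in the deleted coordinate |
| agreeing | $(F_\alpha,\ G_\alpha)$ | agrees in the deleted coordinate |
| free | $(F_\alpha,\ G_\alpha\cap G_\beta)$ | agrees or differs there, as we choose |

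The *factor* of a move is the new product of densities divided by the old one.

**Proposition 7** *Let $0\le\varepsilon\le1/80$. There is a disagreeing move of factor at least $1+\varepsilon$, or an agreeing move of factor at least $3$, or a free move of factor at least $e^{-16\varepsilon}$. If $\varepsilon=0$, one of the first two alternatives holds.*

**Proof:**
Let $f_\alpha=3|F_\alpha|/|F|$ and $g_\alpha=3|G_\alpha|/|G|$, so that each triple sums to $3$. By symmetry, assume that $\varphi=f_0\ge1$ is the largest of these six numbers. Suppose that every disagreeing move has factor less than $1+\varepsilon$. Then $g_1,g_2<(1+\varepsilon)/\varphi$. Hence $3<\varphi+2(1+\varepsilon)/\varphi$, that is,

$$(\varphi-1)(2-\varphi)<2\varepsilon .$$

If $\varphi\ge3/2$, then $\varphi>2-4\varepsilon$. The agreeing move $(F_0,G_0)$ has factor

$$f_0g_0>3\varphi-2(1+\varepsilon)>4-14\varepsilon>3 .$$

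If $\varphi<3/2$, then $\varphi<1+4\varepsilon$, which forces $\varepsilon>0$. We have $f_2>1-8\varepsilon$ and $g_0+g_1>2-4\varepsilon$. The disagreeing move $(F_2,G_0\cup G_1)$ shows that

$$\frac{3|G_0\cup G_1|}{|G|}<\frac{1+\varepsilon}{1-8\varepsilon}\le1+10\varepsilon .$$

By inclusion–exclusion and $f_0\ge1$, the free move $(F_0,G_0\cap G_1)$ has factor at least $1-14\varepsilon\ge e^{-16\varepsilon}$. ■

### I.2 Deleting all blocks

Let $\varepsilon=1/(128b)$. Treat the blocks in order, each in two phases. In the first phase of block $j$, make the moves given by Proposition 7 with this $\varepsilon$. Stop when the agreeing and free moves in this block total $T_j$, or when the block is exhausted. In the second phase, delete the rest of the block by disagreeing and agreeing moves, using Proposition 7 with $0$ in place of $\varepsilon$. All factors are positive, so the sets remain nonempty.

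There are at most $b(T+1)\le2bT$ free moves in all. Their combined factor is at least $e^{-32bT\varepsilon}=e^{-T/4}$. Let $s$ be the total number of agreeing moves, and $d$ the total number of disagreeing moves made in first phases. The final product of densities is $1$, so

$$1\ge e^{-T/4}\,e^{-T/4}\,3^s(1+\varepsilon)^d .$$

As $3\ge e$ and $1+\varepsilon\ge e^{\varepsilon/2}$, this gives $s\le T/2$ and $d\le T/\varepsilon=128bT$. Since $Q\ge128bT+T_j$, every first phase reaches its total $T_j$.

Let $s_j$ and $r_j$ be the numbers of agreeing and free moves in block $j$, over both phases. We have shown that

$$s_j\le T/2\le T_j\le s_j+r_j .$$

At the end, both sets consist of the empty word. Undo the moves in reverse order, extending the two words as in the table. In block $j$, choose agreement at exactly $T_j-s_j$ of the free moves. This yields $\xi\in F$ and $\zeta\in G$ with exactly $T_j$ agreements in each block $j$. ■
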